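\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem{lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Sw}{\mathrm{sweep}}
\DeclareMathOperator*{\avg}{avg}

\title{A Sharp Depth Threshold for Associative Message Aggregation\\ in Temporal Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal Graph Networks with source-target identification (TGNv2) can represent strong heuristics for dynamic node affinity prediction, yet they still trail heuristics in practice. A more expressive message aggregator has been proposed as the remedy. We determine how large the aggregator must be when it consists of $L$ layers of associative scans, a class that contains last, sum, mean, max, attention pooling and stacked linear recurrences. Fix a finite message alphabet, a heuristic such as persistent forecasting or a moving average, and a bound $s$ on how many of a source's $n$ targets are active at once. A sequential memory then needs only $O(\log n)$ bits. For worst-case batches of $B$ events and $L\le s$, we prove that the optimal aggregator has $\min\{n,B^{1/L}\}$ bits, up to a factor $O(\log n)$. At depth $s+1$ the optimal size falls to $\Theta(\log n)$, however large the batch. The upper bounds hold for every finite-state per-pair heuristic, and the lower bound for every nonconstant one that is reset by a run of zero messages. Polynomial lower bounds persist for two-way scans, and for one-way Lipschitz or piecewise polynomial scans in exact real arithmetic. For $L<s$, undersized one-way aggregators have NDCG near $0$ on a distribution where the moving average scores $1$.
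\end{abstract}

\section{Introduction}
Temporal graph (TG) models learn from streams of timestamped interactions, such as trades between nations or plays on a music service. In \emph{dynamic node affinity prediction}, a model ranks the nodes with which a given source will interact most. On this task, persistent forecasts and moving averages beat many neural TG models \citep{tgb}. \citet{tgnv2} identified one cause: the messages of a Temporal Graph Network (TGN) \citep{tgn} name neither their source nor their target. Their model, TGNv2, adds these names and can represent every autoregressive heuristic over messages.

TGNv2 processes events in batches, and an \emph{aggregator} compresses each node's messages in a batch before the memory is updated. The representation theorem for TGNv2 uses an aggregator that concatenates the whole batch. The trained model keeps only the last message. Its authors suspect that this choice explains the remaining gap to the heuristics, and they propose to explore more expressive aggregators.

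There is a good reason to expect a small aggregator to suffice. Suppose that each message reports a trader's current position in one of $n$ assets, and that the trader never has more than $s$ positions open. The persistent forecast is then a table with at most $s$ rows, and it is easy to update one event at a time. The question is whether a summary of similar size can be computed in parallel.

\paragraph{Contributions.}
We answer this question for aggregators built from associative scans, with no restriction on the associative operations or on the node and time encodings. The answer is yes with $s+1$ layers and no with $s$ layers. For a fixed finite-state heuristic that can forget, and fixed $L\le s$, we prove that $\Omega(\min\{n,B^{1/L}\})$ bits are needed on batches of size $B$, even with randomness (Theorem~\ref{thm:lower}). For $L<s$ the failure is visible in NDCG (Corollary~\ref{cor:ndcg}). Unlimited precision does not remove it for Lipschitz or piecewise polynomial models (Theorem~\ref{thm:real}). We then match the bound in bits at every depth up to a factor $O(\log n)$, and show that $s+1$ layers of logarithmic size compute \emph{every} finite-state per-pair heuristic (Theorem~\ref{thm:upper}). Persistent forecasting, the simplest of these heuristics, is therefore already as demanding in depth as any of them.

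\section{The Hidden Cost of Parallel Aggregation}\label{sec:main}
Fix a source node. Its \emph{stream} is a sequence of events $(j_t,x_t)$, where $j_t\in[n]$ is the target and $x_t$ is a message from a finite alphabet $\cX$.

A \emph{finite-state heuristic} runs one copy of a finite automaton for each target. The automaton has a state set $Q$, an initial or \emph{rest} state $q_0$, transitions $q\mapsto q\cdot x$, and an output $y:Q\to\R$. If $w_j$ is the word of messages sent to $j$, the forecast for $j$ is $y(q_0\cdot w_j)$. The heuristic is \emph{forgetful} if there are a message $0$, an integer $k$ and a word $v$ such that
\[
q\cdot 0^k=q_0\ \text{ for all } q\in Q,\qquad y(q_0\cdot v)\ne y(q_0).
\]
Every nonconstant function of the last $k$ messages is forgetful, with $Q=\cX^k$ and $q_0=0^k$. This covers persistent forecasting, moving averages and nonzero autoregressive models, with missing messages read as $0$ as in \citet{tgnv2}. A target is \emph{active} if its state is not $q_0$. A stream is \emph{$s$-sparse} if at most $s$ targets are active after each prefix.

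A \emph{scan aggregator of depth $L$} consists of monoids $(M_1,\odot),\dots,(M_L,\odot)$, that is, sets with an associative product and an identity, and of arbitrary maps $\phi_1,\dots,\phi_L$. Layer $\ell$ turns each event into a \emph{token} and multiplies the tokens:
\[
a^\ell_t=\phi_\ell\bigl(t,j_t,x_t,h^1_{t-1},\dots,h^{\ell-1}_{t-1}\bigr)\in M_\ell,
\qquad h^\ell_t=a^\ell_1\odot\dots\odot a^\ell_t .
\]
The arguments of $\phi_\ell$ also determine $h^1_t,\dots,h^{\ell-1}_t$. Each layer can be evaluated in parallel \citep{blelloch}. The \emph{size} is $W=\sum_\ell\log_2|M_\ell|$ bits. The aggregator \emph{represents} a heuristic if some decoder maps $(T,h^1_T,\dots,h^L_T)$ to the vector of forecasts, for every $s$-sparse stream of length $T\le B$.

Last, sum, mean, max and attention pooling have depth one. A stack of $L$ input-dependent linear recurrences has depth $L$, with affine maps as tokens. In a \emph{two-way} aggregator, $\phi_\ell$ also sees the suffix products $a^i_{t+1}\odot\dots\odot a^i_T$ for $i<\ell$. This allows bidirectional recurrences and repeated rounds of pooling and broadcasting. Aggregators are one-way unless stated otherwise.

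Throughout, implied constants may depend on the heuristic, $s$ and $L$, and both $n$ and $B$ exceed a constant of this kind.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Fix a forgetful heuristic and $1\le L\le s$. A scan aggregator of depth $L$ that represents it has size $\Omega(\min\{n,B^{1/L}\})$. A two-way aggregator of depth $L$ that represents it has size $\Omega(\min\{n,B\}^{1/L})$. Both bounds hold even if the aggregator and decoder are drawn at random and need only be correct with probability $2/3$ on each stream.
\end{restatable}

The proof is in Appendix~\ref{app:lower}. A long run of zero messages may or may not reset the one target that matters. A layer cannot summarise the whole run, so it can only decide this if a lower layer has already singled out that target. We hide the target among many others that \emph{were} reset, and iterate. Each iteration costs the aggregator one layer and costs the stream only one more active target. The same streams defeat the ranking metric used in the benchmark (Appendix~\ref{app:ndcg}).

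\begin{restatable}{corollary}{corndcg}\label{cor:ndcg}
Fix $k,K\ge1$, $\varepsilon>0$ and $1\le L<s$. There is $\gamma>0$ such that, for all large $n$ and $B$, some distribution of labelled $s$-sparse streams of length at most $B$ over $\{0,1\}$ has the following property. The moving average of order $k$ always has NDCG@$K$ equal to $1$. Every ranking decoded from a scan aggregator of depth $L$ and size at most $\gamma\min\{n,B^{1/L}\}$ has expected NDCG@$K$ at most $\varepsilon$.
\end{restatable}

A single real number can encode a whole batch, so a lower bound for real-valued models needs some regularity. Let $M_\ell\subseteq\R^{d_\ell}$, and call $d=\sum_\ell d_\ell$ the \emph{dimension}. The \emph{parts} of the model are the products $\odot$, the maps $\phi_\ell(t,j,x,\cdot)$, and the coordinates of the decoder for each $T$. A value \emph{occurs} if it is a product, possibly empty, of consecutive tokens on a stream of length at most $B$. For $\lambda\ge1$ we consider two classes.
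\begin{itemize}
\item \emph{Lipschitz with parameter $\lambda$.} Values that occur have coordinates in $[-2^\lambda,2^\lambda]$, and on such values every part is $2^\lambda$-Lipschitz in the maximum norm.
\item \emph{Piecewise polynomial with parameter $\lambda$.} Every part extends to the whole Euclidean space and has at most $2^\lambda$ associated polynomials of degree at most $2^\lambda$. On each set where their signs are fixed, the part is a polynomial map of degree at most $2^\lambda$.
\end{itemize}
The second class contains linear recurrences whose coefficients and decoder are computed by ReLU networks with $U$ units and arbitrary real weights, with $\lambda=O(U)$. Neither class restricts the node or time encoder beyond these conditions.

\begin{restatable}{theorem}{thmreal}\label{thm:real}
Fix a forgetful heuristic and $1\le L\le s$. Suppose that a one-way scan aggregator of depth $L$ and dimension $d$ represents it in exact real arithmetic. If the model is Lipschitz with parameter $\lambda$, then $d\lambda\log B=\Omega(\min\{n,B^{1/L}\})$. If it is piecewise polynomial with parameter $\lambda$, then $d^{2L}\lambda\log^2B=\Omega(\min\{n,B^{1/L}\})$.
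\end{restatable}

Here the state may well contain the hidden target. The proof (Appendix~\ref{app:real}) shows that no function simple enough to be computed by the rest of the model can extract it.

\subsection{One more layer: Recovering every finite-state heuristic}
The obstruction ends exactly at depth $s+1$.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Fix any finite-state heuristic and $s\ge1$. On $s$-sparse streams of length at most $B$, the states of all targets can be decoded from a scan aggregator with any of the following parameters:
\begin{enumerate}
\item[(a)] depth $1$ and size $O(n)$;
\item[(b)] depth $L$ and size $O(B^{1/L}\log n)$, for any fixed $L\ge1$;
\item[(c)] depth $s+1$ and size $O(\log n)$, independently of $B$.
\end{enumerate}
For functions of the last $k$ messages, the size in (c) is $O(sk^2\log(nsk|\cX|))$ with an absolute constant.
\end{restatable}

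We prove this in Appendix~\ref{app:upper}. The main difficulty is in (c). For a general heuristic, a layer cannot tell whether a message activates its target or deactivates it. Each level of our construction therefore tracks a bounded set of candidates and guesses that all other targets are at rest. The next level also retains the candidates seen around recent moments at which a guess was discarded. We show that level $i$ can lose an active target only if $i+1$ targets were active at the same time, so level $s$ never does.

The size in (c) is optimal, since sending the word $v$ to different targets gives $n$ different forecasts. The monoid elements in (c) are tuples of $O(1)$ integers of magnitude $O(n)$. They thus give models in both real classes with $d=O(1)$ and $\lambda=O(\log n)$, so the threshold is $s+1$ in those classes too.

\section{Consequences for TGNv2}
Table~\ref{tab:main} collects the bounds. When $B\ge n^s$, the optimal size is $\Theta(n)$ at every depth up to $s$ and $\Theta(\log n)$ at every greater depth. At depth one, nothing improves by more than a logarithmic factor on the better of two naive methods: concatenating the batch, or keeping one accumulator per target.

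\begin{table}[h]
\centering
\caption{Bits needed for a fixed forgetful heuristic on $s$-sparse streams, with $s$ and $L$ fixed.}
\label{tab:main}
\smallskip
\begin{tabular}{lll}
\toprule
Aggregator & Lower bound & Upper bound\\
\midrule
Sequential table & $\Omega(\log n)$ & $O(\log n)$\\
Scan, depth $L\le s$ & $\Omega(\min\{n,B^{1/L}\})$ & $O(\min\{n,B^{1/L}\log n\})$\\
Two-way scan, depth $L\le s$ & $\Omega(\min\{n,B\}^{1/L})$ & $O(\min\{n,B^{1/L}\log n\})$\\
Scan, depth $L\ge s+1$ & $\Omega(\log n)$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

The bounds carry over to the full architecture (Appendix~\ref{app:tgn}).

\begin{restatable}{corollary}{cortgn}\label{cor:tgn}
Consider TGNv2 with batch size $B$, a scan aggregator, and a one-layer embedding over a fixed number of most recent neighbours. Let each node's forecasts be decoded from its own embedding, and let every source's stream be $s$-sparse. The bounds of Theorem~\ref{thm:lower} apply to the aggregator, whatever the memory size and the other modules. Conversely, each of (a)--(c) in Theorem~\ref{thm:upper} yields such a formulation, with $O(\log n)$ bits of memory per node, that represents the heuristic after any number of batches.
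\end{restatable}

The lower bounds concern summaries of fixed width. They do not cover full self-attention between messages, or a decoder that reads the target's memory. Nor do they make the heuristics expensive to compute: one can sort a batch by source-target pair and aggregate within each pair. They do show that this use of identifiers, as addresses, cannot be imitated by a narrow and shallow scan that receives them only as features.

\section{Related Work}
Our starting point is the representation theorem of \citet{tgnv2} and their question about aggregators. \citet{souza} studied the role of injective aggregation in TGNs, and \citet{pres} analysed the effect of batch size on training. \citet{navis} showed that standard recurrent cells cannot output the persistent forecast on unbounded inputs, and obtained strong results from a linear model with one coordinate per target. To our knowledge, the size of aggregator that the heuristics require had not been determined.

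The closest lower bound is that of \citet{zubic}. They summarise blocks of a finite-precision state-space model by affine maps and reduce from pointer chasing. With state dimension $d$ and precision $p$, they show that $L$ layers need $d^2p=\Omega(N/L^3)$ to compose $L+3$ tabulated functions on $[N]$, whereas $L+4$ small layers suffice. We use the same view of blocks. Our task involves no function tables, and for it we locate the threshold exactly and determine the trade-off below it. \citet{merrill} separate linear from nonlinear recurrences under complexity assumptions, and \citet{kozachinskiy} apply VC-dimension bounds to sequence models for indexing. \citet{koren} observe experimentally that depth helps linear models recall the latest value of a repeated key.

The relation between sequential and mergeable summaries is a classical subject \citep{mud,mergeable}. \citet{kp} showed that promises on intermediate states can separate streaming from linear sketching. Our induction is in the spirit of round elimination \citep{mnsw}, and our count of polynomial pieces follows \citet{bmm}. Scan aggregators are cascades in the sense of \citet{kr}, with arbitrary monoids as factors.

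\section{Conclusion}
For a fixed forgetful heuristic on $s$-sparse streams, we determined the optimal size of a scan aggregator at every depth, up to a logarithmic factor. Compact aggregation becomes possible at depth $s+1$, and at that depth it is possible for every finite-state heuristic. These are worst-case statements about representation, and they do not say how much of the benchmark gap is due to aggregation. It remains to remove the logarithmic factor, to find the two-way trade-off when $n$ is much smaller than $B$, and to improve the exponent $2L$ in Theorem~\ref{thm:real}. For general heuristics, the constant in Theorem~\ref{thm:upper}(c) grows very quickly with $s$, and we do not know whether a polynomial suffices.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2013)]{mergeable} P.~Agarwal, G.~Cormode, Z.~Huang, J.~Phillips, Z.~Wei and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4), 2013.
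\bibitem[Bartlett et~al.(1998)]{bmm} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.
\bibitem[Basu et~al.(2006)]{bpr} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem[Blelloch(1990)]{blelloch} G.~Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
\bibitem[Feldman et~al.(2010)]{mud} J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein and Z.~Svitkina. On distributing symmetric streaming computations. \emph{ACM Trans. Algorithms}, 6(4), 2010.
\bibitem[Feldman et~al.(2025)]{navis} O.~Feldman, K.~S.~I.~Mantri, M.~Eliasof and C.~Baskin. Revisiting node affinity prediction in temporal graphs. arXiv:2510.06940, 2025.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
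\bibitem[Huang et~al.(2023)]{tgb} S.~Huang et~al. Temporal Graph Benchmark for machine learning on temporal graphs. \emph{NeurIPS}, 2023.
\bibitem[Kallaugher and Price(2020)]{kp} J.~Kallaugher and E.~Price. Separations and equivalences between turnstile streaming and linear sketching. \emph{STOC}, 2020.
\bibitem[Koren et~al.(2026)]{koren} Y.~Koren, A.~Ben-Kish, R.~Giryes, L.~Wolf and I.~Zimerman. On the recall scaling laws in Mamba: A theoretical and mechanistic study via hashing. arXiv:2609.07681, 2026.
\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy} A.~Kozachinskiy, V.~Opazo and F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
\bibitem[Krohn and Rhodes(1965)]{kr} K.~Krohn and J.~Rhodes. Algebraic theory of machines I. \emph{Trans. Amer. Math. Soc.}, 116, 1965.
\bibitem[McShane(1934)]{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
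\bibitem[Merrill et~al.(2026)]{merrill} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin and A.~Sabharwal. Why are linear RNNs more parallelizable? \emph{ICML}, 2026. arXiv:2603.03612.
\bibitem[Miltersen et~al.(1998)]{mnsw} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57(1), 1998.
\bibitem[Rossi et~al.(2020)]{tgn} E.~Rossi, B.~Chamberlain, F.~Frasca, D.~Eynard, F.~Monti and M.~Bronstein. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.
\bibitem[Souza et~al.(2022)]{souza} A.~Souza, D.~Mesquita, S.~Kaski and V.~Garg. Provably expressive temporal graph networks. \emph{NeurIPS}, 2022.
\bibitem[Su et~al.(2024)]{pres} J.~Su, D.~Zou and C.~Wu. PRES: Toward scalable memory-based dynamic graph neural networks. \emph{ICLR}, 2024.
\bibitem[Tjandra et~al.(2024)]{tgnv2} B.~A.~Tjandra, F.~Barbero and M.~Bronstein. Enhancing the expressivity of temporal graph networks through source-target identification. arXiv:2411.03596, 2024.
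\bibitem[Zubi\'c et~al.(2026)]{zubic} N.~Zubi\'c, Q.~Li, Y.~Wang and D.~Scaramuzza. On the expressive power and limitations of multi-layer SSMs. \emph{TMLR}, 2026. arXiv:2604.14501.
\end{thebibliography}

\newpage
\appendix

\section{TGNv2 Recap}
Each node $u$ has a memory $\mathbf{s}_u$. Write $\mathbf{s}_u^-$ for its value before the current batch.

\paragraph{Message Function.} An event from $u$ to $j$ creates one message for each endpoint. Both are functions of $\mathbf{s}^-_u$, $\mathbf{s}^-_j$, the elapsed time, the event's value and the indices $u,j$.

\paragraph{Message Aggregator and Memory Updater.} The messages of $u$ in the batch are combined into $\bar{\mathbf m}_u$, and the memory becomes $\mathrm{mem}(\bar{\mathbf m}_u,\mathbf{s}^-_u)$. When the aggregator is a scan, each token may depend on the whole message, and in particular on $\mathbf s_u^-$.

\paragraph{Embedding and Decoder.} In the experiments of \citet{tgnv2}, the embedding of $u$ is computed from $\mathbf{s}_u$, a fixed number of the most recent events of $u$, and the memories of their other endpoints. A decoder maps this embedding to the affinities of $u$ for all targets.

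\section{Proofs}
We use three standard tools.

\paragraph{(T1) Maxima of averages.} Let $P$ be a finite set and let $\mathcal V\subseteq[0,1]^P$ have at most $2^V$ elements. If $(\sigma_c)_{c\in P}$ are independent uniform signs, then
\[
\E\max_{g\in\mathcal V}\ 2\avg_{c\in P}\sigma_cg_c\le 2\sqrt{V/|P|}.
\]
Let $c_1,\dots,c_R$ be drawn uniformly from $P$ without replacement, or independently and uniformly from the $R$ parts of a partition of $P$ into equal parts. Then
\[
\E\max_{g\in\mathcal V}\Bigl(\avg_{r\le R}g_{c_r}-\avg_{c\in P}g_c\Bigr)\le\sqrt{V/R}.
\]
To see this, replace $g_c$ by $g_c-\frac12$ in the first expression, which does not change the expectation. By \citet{hoeffding}, the variables being maximised are then sub-Gaussian with variance proxies $1/|P|$ and $1/(4R)$ respectively. The maximum of $2^V$ centred variables with proxy $\rho$ has mean at most $\sqrt{2\rho V\ln2}$.

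\paragraph{(T2) Sign patterns.} Any $m$ polynomials of degree at most $\Delta$ in $a$ real variables realise at most $(O(m\Delta))^a$ sign patterns \citep[Chapter~7]{bpr}.

\paragraph{(T3) Projection.} Let $a,b\ge1$ and $m,\Delta\ge2$. Suppose that a subset of $\R^{a+b}$ is a Boolean combination of sign conditions on $m$ polynomials of degree at most $\Delta$. Then its projection to $\R^a$ is a Boolean combination of sign conditions on $(m\Delta)^{O(ab)}$ polynomials of degree $\Delta^{O(b)}$ \citep[Theorem~14.16]{bpr}.

\subsection{Proof for Theorem 1}\label{app:lower}
\thmlower*

\paragraph{The hard streams.}
Enlarge $k$ so that $|v|\le k$. A zero leaves a resting target at rest, because $q_0\cdot0=(q_0\cdot0^k)\cdot0=(q_0\cdot0)\cdot0^k=q_0$. Let $\on(c)$ be the events that send $v$ to $c$, and $\off(c)$ those that send $0^k$ to $c$.

Fix $R\ge2$ and $N<n$. For $D\subseteq[N]$, the word $\Sw(D)$ runs through $j=1,\dots,N$ and emits $\off(j)$ if $j\in D$ and $\off(n)$ otherwise. For a \emph{pool} $P\subseteq[N]$, a target $c\in P$ and a bit $b$, define random words as follows.
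\begin{itemize}
\item $X_0(P,c)=\on(c)$.
\item For $\ell\ge1$ and $|P|\ge\ell R$, the \emph{gadget} $G_\ell(P,c,b)$ is $X_{\ell-1}(P,c)$ followed by $\Sw(D)$. Here $D$ is an independent uniform subset of $P$, conditioned on $c\notin D$ if $b=1$ and on $c\in D$ if $b=0$.
\item For $\ell\geq 1$ and $|P|\ge(\ell+1)R$, draw $r^*\in[R]$ uniformly. Draw distinct $c_1,\dots,c_R\in P$ uniformly subject to $c_{r^*}=c$, and put $P_r=P\setminus\{c_1,\dots,c_{r-1}\}$. Then $X_\ell(P,c)$ is the concatenation of the gadgets $G_\ell(P_r,c_r,\mathbf 1[r=r^*])$ for $r=1,\dots,R$, each with fresh randomness.
\end{itemize}
These words touch only $P\cup\{n\}$. Suppose that those targets start at rest. By induction, $X_\ell(P,c)$ and $G_\ell(P,c,1)$ leave $c$ in state $q_0\cdot v$ and the others at rest, while $G_\ell(P,c,0)$ leaves all of them at rest. At most $\ell$ of them are active at once during $G_\ell$, and at most $\ell+1$ during $X_\ell$. The induction uses that the gadgets after $r^*$ never touch $c$.

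The lengths do not depend on the random choices. They satisfy $|G_1|\le k(N+1)$ and $|G_\ell|=R|G_{\ell-1}|+kN$, so
\begin{equation}\label{eq:length}
|G_\ell|\le3kNR^{\ell-1}.
\end{equation}

\paragraph{The induction.}
The first $\ell$ layers evolve on their own in $S_\ell=M_1\times\dots\times M_\ell$, where $S_0$ is a single point. Write $z\cdot Z$ for the state reached from $z$ by reading a word $Z$ at a given position. A \emph{test} is a function $f:S_\ell\times P\to[0,1]$. It is \emph{$\theta$-thin} if $\avg_{c\in P}f(z,c)\le\theta$ for every $z$. Put $\delta=\sqrt{W/R}$.

\begin{lemma}\label{lem:main}
Fix a starting position and a state $z_0\in S_\ell$, and let $c$ be uniform in $P$.
\begin{enumerate}
\item[$(A_\ell)$] If $|P|\ge(\ell+1)R$ and $f$ is $\theta$-thin, then $\E f(z_0\cdot X_\ell(P,c),c)\le\theta+3\ell\delta$.
\item[$(B_\ell)$] If $\ell\ge1$ and $|P|\ge\ell R$, then every test $f$ satisfies
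\[
\E f(z_0\cdot G_\ell(P,c,1),c)-\E f(z_0\cdot G_\ell(P,c,0),c)\le(3\ell-1)\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Statement $(A_0)$ is the definition of thinness.

\emph{$(A_{\ell-1})$ implies $(B_\ell)$.} Let $(z,h)\in S_{\ell-1}\times M_\ell$ be the state after $X_{\ell-1}(P,c)$. By associativity,
\begin{equation}\label{eq:sweep}
(z,h)\cdot\Sw(D)=\bigl(z\cdot\Sw(D),\ h\odot a(z,D)\bigr),
\end{equation}
where the product $a(z,D)$ of the layer-$\ell$ tokens does not depend on $h$. Let $D$ be a uniform subset of $P$. Put $\sigma_c=1$ if $c\notin D$ and $\sigma_c=-1$ otherwise. The left side of $(B_\ell)$ equals $\E\,\Gamma(z,h,c)$, where
\[
\Gamma(z,h,c)=2\,\E_D\bigl[\sigma_c\,f\bigl((z,h)\cdot\Sw(D),c\bigr)\bigr]\in[-1,1].
\]
Define a test on $\ell-1$ layers by $f'(z,c)=\max\{0,\max_h\Gamma(z,h,c)\}$.

We claim that $f'$ is $2\delta$-thin. Fix $z$ and choose a maximiser $h_c$ for each $c$. To each $(z',a)\in S_\ell$ associate the vector
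\begin{equation}\label{eq:vectors}
\Bigl(\mathbf 1[f'(z,c)>0]\ f\bigl((z',h_c\odot a),c\bigr)\Bigr)_{c\in P}.
\end{equation}
There are at most $2^W$ such vectors. By \eqref{eq:sweep}, $\avg_cf'(z,c)=\E_D[2\avg_c\sigma_cg_c]$, where $g$ is one of these vectors, chosen according to $D$. Since $|P|\ge R$, (T1) proves the claim. Now $(A_{\ell-1})$ gives
\[
\E\,\Gamma(z,h,c)\le\E f'(z,c)\le2\delta+3(\ell-1)\delta.
\]

\emph{$(B_\ell)$ implies $(A_\ell)$.} Because $c$ is uniform, $(c_1,\dots,c_R)$ is a uniform sample without replacement and is independent of $r^*$. Let $z^{(r)}$ be the final state when gadget $r$ alone has $b=1$. Let $z^{(0)}$ be the final state when every gadget has $b=0$.

Fix $r$, and condition on $c_1,\dots,c_{r-1}$ and the first $r-1$ gadgets. Then $c_r$ is uniform in $P_r$, and $|P_r|\ge\ell R$. For each $c\in P_r$, draw in advance a word $Z_c$ distributed as the last $R-r$ gadgets given $c_r=c$, all with $b=0$. Condition on these words too, and apply $(B_\ell)$ to the test $(z,c)\mapsto f(z\cdot Z_c,c)$. Removing the conditioning and averaging over $r$, we obtain
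\begin{equation}\label{eq:hybrid}
\E f(z_0\cdot X_\ell(P,c),c)=\avg_r\E f(z^{(r)},c_r)\le\E\avg_rf(z^{(0)},c_r)+(3\ell-1)\delta.
\end{equation}
There are at most $2^W$ vectors $(f(z,c))_{c\in P}$, and each has mean at most $\theta$. By (T1), the last expectation is at most $\theta+\delta$.
\end{proof}

\begin{proof}[Proof of the one-way bound]
Take $R=\lfloor\min\{(n-1)/L,\ (B/(3kL))^{1/L}\}\rfloor$ and $N=LR$. The streams $G_L([N],c,b)$ are $L$-sparse, and have length at most $B$ by \eqref{eq:length}. Let $f(z,c)$ indicate that the decoded forecast for $c$ differs from $y(q_0)$. The left side of $(B_L)$ is at least $1/3$ on average over the choice of aggregator. Hence $3L\delta\ge1/3$, that is, $W\ge R/(81L^2)$.
\end{proof}

\begin{proof}[Proof of the two-way bound]
Above, later gadgets avoid $c_r$, and a backward scan could exploit this. We therefore use disjoint pools. For $|P|=R$, let $X_0(P)=\on(c)$ with $c$ uniform in $P$. For $|P|=R^\ell$, let $G_\ell(P,b)$ be $X_{\ell-1}(P)$ followed by a sweep that runs through $P$ only, with $D$ conditioned as before. For $|P|=R^{\ell+1}$, split $P$ into fixed equal parts $P_1,\dots,P_R$. Let $X_\ell(P)$ concatenate independent gadgets $G_\ell(P_r,\mathbf 1[r=r^*])$ with targets $c_r$, and put $c=c_{r^*}$. In each case $c$ is uniform in $P$. The word $G_L$ is $L$-sparse, uses at most $R^L+1$ targets, and has length at most $k(L+1)R^L$.

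For a factor $Z$ of a stream, let $\Sigma_\ell(Z)\in S_\ell$ list the products of its tokens in the first $\ell$ layers. Induction on $\ell$ gives a locality property. If a stream is cut into factors at fixed positions, then $\Sigma_\ell$ of one factor is determined by its own events and by $\Sigma_{\ell-1}$ of the other factors.

Put $\alpha_0=0$, $\beta_\ell=\alpha_{\ell-1}+3\delta$ and $\alpha_\ell=2(\beta_\ell+\delta)$. We prove the following, with arbitrary fixed words placed to the left and right, and with distances in total variation.
\begin{enumerate}
\item[$(A'_\ell)$] The law of $(\Sigma_\ell(X_\ell),c)$ is within $\alpha_\ell$ of the product of its marginals.
\item[$(B'_\ell)$] The laws of $(\Sigma_\ell(G_\ell),c)$ for $b=0$ and $b=1$ are within $\beta_\ell$ of each other.
\end{enumerate}
Statement $(A'_0)$ is trivial. Assume $(A'_{\ell-1})$. Draw $X=X_{\ell-1}(P)$ and an independent uniform $D\subseteq P$, and let $G$ be $X$ followed by the sweep. Put $\Pi=(\Sigma_{\ell-1}(X),\Sigma_\ell(\Sw(D)))$. By locality, the event $\Pi=\pi$ is the conjunction of a condition on $X$ and a condition on $D$: in each layer, each factor must produce its entry of $\pi$ when given the lower entries. Thus $X$ and $D$ are independent given $\Pi$. Also, $\Sigma_\ell(G)$ and $c$ are functions of $(X,\Pi)$.

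Let $\mu_j=\E[\sigma_j\mid\Pi]$. For any test $f$, the difference between its means under $b=1$ and $b=0$ is
\[
2\,\E\bigl[\sigma_c\,(f(\Sigma_\ell(G),c)-\tfrac12)\bigr]=2\,\E\bigl[\mu_c\,(f(\Sigma_\ell(G),c)-\tfrac12)\bigr]\le\E|\mu_c|.
\]
For fixed $D$, the sweep is part of the word to the right of $X$, and $\Pi$ is a function of $\Sigma_{\ell-1}(X)$. So $(A'_{\ell-1})$ gives $\E|\mu_c|\le\alpha_{\ell-1}+\E\avg_j|\mu_j|$. The last term equals $\E[2\avg_j\sigma_j\mathbf 1[\mu_j>0]]$. As $\Pi$ takes at most $2^{2W}$ values, (T1) bounds it by $2\sqrt2\,\delta\le3\delta$. This proves $(B'_\ell)$.

Now assume $(B'_\ell)$. When all gadgets but the $r$th are fixed, $\Sigma_\ell(X_\ell)$ is a function of $\Sigma_\ell$ of that gadget. Let $\Sigma^{(0)}$ be the summary of the whole word when every gadget has $b=0$. For every test $f$, $(B'_\ell)$ and (T1) give
\[
\E f(\Sigma_\ell(X_\ell),c)\le\beta_\ell+\E\avg_rf(\Sigma^{(0)},c_r)\le\beta_\ell+\delta+\E\avg_{j\in P}f(\Sigma^{(0)},j).
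\]
The law of $(\Sigma_\ell(X_\ell),c)$ is therefore within $\beta_\ell+\delta$ of a product law with uniform second marginal. It is then within twice that distance of the product of its own marginals, which is $(A'_\ell)$.

The recursion gives $\beta_L\le2^{L+2}\delta$, and correctness forces $\beta_L\ge1/3$. Hence $W=\Omega(R)$, and we may take $R=\Theta(\min\{n,B\}^{1/L})$.
\end{proof}

\subsection{Proof for Corollary 1}\label{app:ndcg}
\corndcg*
\begin{proof}
Use the one-way construction with $v=1$. Put $m=\lceil2K/\varepsilon\rceil$ and $N=LR+m$. Build $X_L([N],c)$ for uniform $c$, but with $m$ gadgets in place of $R$ at the top level. This stream is $(L+1)$-sparse. By \eqref{eq:length} it has length $O(R^L)$, so some $R=\Theta(\min\{n,B^{1/L}\})$ is admissible. Let the label put all future affinity on $c$. The moving average is positive at $c$ alone, so its NDCG@$K$ is $1$.

Let $f(z,c)$ indicate that $c$ is among the first $K$ targets of the ranking decoded from $z$. The NDCG@$K$ of that ranking is at most $f(z,c)$. The derivation of \eqref{eq:hybrid} applies unchanged. Since $c_1,\dots,c_m$ are distinct, $\avg_rf(z^{(0)},c_r)\le K/m$. The expected score is thus at most $\varepsilon/2+3L\sqrt{W/R}$, which is at most $\varepsilon$ when $W\le\varepsilon^2R/(36L^2)$.
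\end{proof}

\subsection{Proof for Theorem 2}\label{app:real}
\thmreal*
\begin{proof}
We use the streams and the values of $R,N$ from the one-way bound. We run the proof of Lemma~\ref{lem:main} from the top layer down, keeping track of the complexity of the tests that arise.

For a fixed word $Z$ of length at most $B$, evaluate $z\mapsto z\cdot Z$ by a circuit whose gates are parts of the model. In each layer, the circuit computes the tokens, multiplies every prefix along a balanced tree, and multiplies the starting state by each result. It has $O(B^2)$ gates and depth at most $H=L(\lceil\log_2B\rceil+2)$. Once the parts are extended to a cube or to Euclidean space, this circuit \emph{defines} $z\cdot Z$ on that larger set, which takes the place of $S_\ell$. Identity \eqref{eq:sweep} holds there by construction. On states reached along our streams, the circuit agrees with the aggregator by associativity. The proof of Lemma~\ref{lem:main} uses the rule $z\cdot(ZZ')=(z\cdot Z)\cdot Z'$ only at such states. Put $\eta=1/(6L)$.

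\emph{Lipschitz models.} A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \citep{mcshane}. Extend each part coordinatewise in this way, and clip products and tokens to the cube with side $[-2^\lambda,2^\lambda]$. Each map $z\mapsto z\cdot Z$ is then $2^{\lambda H}$-Lipschitz.

Let $\hat y_c(z)$ be the decoded forecast for $c$. As the first test, take $(\hat y_c(z)-y(q_0))/(y(q_0\cdot v)-y(q_0))$ clipped to $[0,1]$. It is $O(2^\lambda)$-Lipschitz, and it makes the left side of $(B_L)$ equal to $1$. Averages and maxima preserve Lipschitz constants, and the maxima over $h$ exist by compactness. Each of the $2L$ steps of the induction therefore multiplies the constant of the test by at most $2^{\lambda H+1}$.

It follows that each set of vectors to which we applied (T1) is a $2^{O(\lambda H)}$-Lipschitz image of a cube of dimension at most $d$. A grid shows that it lies within $\eta$, in the maximum norm, of a set of $2^V$ vectors with $V=O(d\lambda H)$. Passing to that set adds $2\eta$ to the first bound in (T1) and $\eta$ to the second. The induction thus holds with $\delta=\eta+\sqrt{V/R}$. From $1\le3L\delta$ we get $V=\Omega(R)$, as required.

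\emph{Piecewise polynomial models.} A set has \emph{complexity} $\mu$ if it is a Boolean combination of sign conditions on at most $2^\mu$ polynomials of degree at most $2^\mu$. A test has complexity $\mu$ if each $f(\cdot,c)$ is the indicator of such a set. Put $\Lambda=d\lambda H^2$. We always take $\mu\ge\Lambda$, so that $\log d$ and $\log N$ are $O(\mu)$.

First, if $f$ has complexity $\mu$, then $z\mapsto f(z\cdot Z,c)$ has complexity $O(\mu)$. To see this, process the circuit level by level. Maintain a partition into cells on which the gates up to level $i$ are polynomials of degree at most $2^{\lambda i}$. The next level splits each cell according to $O(B^22^\lambda)$ polynomials of degree at most $2^{\lambda H}$. By (T2), this multiplies the number of cells by $2^{O(d\lambda H)}$. In the end there are $2^{O(\Lambda)}$ cells, defined by $2^{O(\Lambda)}$ polynomials. On each cell, substitute the output polynomials into those that define $f$.

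As the first test, take $\mathbf 1[\hat y_c(z)\ne y(q_0)]$. It has complexity $O(\Lambda)$ by (T2), and it makes the left side of $(B_L)$ equal to $1$. We now revisit the two steps for a test $f$ of complexity $\mu$.

In the reduction of $(A_\ell)$ to $(B_\ell)$, the new test $f(z\cdot Z_c,c)$ has complexity $O(\mu)$. By (T2) there are $2^{O(d\mu)}$ vectors $(f(z,c))_c$. This step therefore adds an error $O(\sqrt{d\mu/R})$.

In the reduction of $(B_\ell)$ to $(A_{\ell-1})$, the function $\Gamma$ averages over too many sets $D$, so we sample them. Fix $c$. By (T2), the $2^{|P|}$ indicators $f((z,h)\cdot\Sw(D),c)$ take at most $2^{O(d(N+\mu))}$ joint values as $(z,h)$ varies. Apply Hoeffding's inequality and a union bound over these values. We obtain a list of $O(d(N+\mu))$ sets $D$ whose empirical version $\widehat\Gamma$ of $\Gamma$ satisfies $|\widehat\Gamma-\Gamma|\le\eta$ for all $(z,h)$. Define
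\[
f'(z,c)=\mathbf 1\bigl[\exists h\in\R^{d_\ell}:\ \widehat\Gamma(z,h,c)>2\eta\bigr].
\]
The set $\{(z,h):\widehat\Gamma>2\eta\}$ has complexity $O(\mu)$, so $f'$ has complexity $O(d^2\mu)$ by (T3). For $\ell=1$ there is no variable $z$ and no projection is needed. In all cases $\Gamma(z,h,c)\le3\eta+f'(z,c)$.

To check thinness, fix $z$. For each $c$ with $f'(z,c)=1$, choose $h_c$ with $\Gamma(z,h_c,c)>\eta$. By (T2), there are $2^{O(d\mu)}$ vectors \eqref{eq:vectors} as $(z',a)$ ranges over Euclidean space. Then (T1) gives $\eta\avg_cf'(z,c)=O(\sqrt{d\mu/R})$. This step therefore adds an error $3\eta+O(\sqrt{d\mu/R})$.

There are $L-1$ projections, so every test has complexity $O(d^{2L-2}\Lambda)$. Summing the errors gives
\[
1\le3L\eta+O\Bigl(\sqrt{d^{2L-1}\Lambda/R}\Bigr).
\]
Since $3L\eta=\frac12$, we conclude that $d^{2L}\lambda H^2=\Omega(R)$.
\end{proof}

\subsection{Proof for Theorem 3}\label{app:upper}
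\thmupper*

We describe each layer by the data that it stores. Its token is the map that updates these data, chosen from the position, the event and the lower layers. Its monoid consists of the compositions of such maps, and the current data are recovered by applying $h^\ell_t$ to the initial data. We must therefore count compositions.

\begin{proof}[Proof of (a)]
Store one state per target. Every composition lies in $(Q^Q)^n$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $R=\lceil B^{1/L}\rceil$. The decoder can continue the computation on void events that affect no target, so assume that the stream has length $R^L$. An \emph{$\ell$-block} is an aligned interval of $R^\ell$ positions. The \emph{record} of a block lists the pairs $(j,q_0\cdot w)$ with $q_0\cdot w\ne q_0$, where $w$ is the word sent to $j$ in the block. A listed target is active just before the block or at its end. So a record has at most $2s$ entries. The record of the $L$-block is the answer.

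Layer $\ell$ stores a pair $(A_\ell,C_{\ell+1})$. The array $C_{\ell+1}$ has $R$ cells. When the $r$th $\ell$-block of an $(\ell+1)$-block ends, its record overwrites cell $r$. The position tells which cells belong to the current $(\ell+1)$-block. The array $A_1$ holds the events of the current $1$-block. For $\ell\ge2$, the array $A_\ell\in(Q^Q)^{2sR}$ has one coordinate for each possible entry of $C_\ell$. For a current entry $(j,q)$, this coordinate is the map induced by the messages sent to $j$ since the entry was written. Each $A_\ell$ is reset at the end of every $\ell$-block.

The record of a $1$-block is determined by $A_1$. For $\ell\ge2$, the record of an $\ell$-block is determined by $A_\ell$ and $C_\ell$. Indeed, if a target appears in no cell, its word in every sub-block fixes $q_0$. Otherwise we take its entry in the earliest cell and apply the corresponding map. On invalid data we truncate records to $2s$ entries.

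An ordinary token of layer $\ell$ multiplies $A_\ell$ by an element of a monoid, which for $A_1$ is the monoid of partial assignments to cells. A token at the end of an $\ell$-block also writes a function of $(A_\ell,\zeta)$ into $C_{\ell+1}$ and resets $A_\ell$. Here $\zeta$ consists of the cell number and, for $\ell\ge2$, the current $C_\ell$, which is known from the lower layers. A composition with no reset is a single multiplication. Any other composition is determined by four items: the product up to its first reset, the value of $\zeta$ there, the partial assignment to $C_{\ell+1}$ made at later resets, and the product after its last reset. Each item takes $O(R\log n)$ bits.
\end{proof}

For (c), we use layers whose data are a \emph{control} from a finite set $F$ and $r$ \emph{registers} with values in a set $Y$. A \emph{copy map} looks only at the control. From it, the map chooses the new control and, for each register, either a constant or an old register to copy. Copy maps are closed under composition and include the identity. Their monoid has size at most
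\begin{equation}\label{eq:copy}
|F|\bigl(\log_2|F|+r\log_2(|Y|+r)\bigr)\ \text{bits}.
\end{equation}

\begin{proof}[Proof of (c)]
For each level $i=0,\dots,s$ we define a set $\cK_i(t)$ of \emph{candidate} targets and a set $\cT_i(t)\subseteq[1,t]$ of \emph{bookmarked} times. Both are empty at time $0$. Write $\cK_i^+(t)=\cK_i(t-1)\cup\{j_t\}$.

Level $i$ keeps a \emph{guess} of every target's state, initially $q_0$. At time $t$ it applies $x_t$ to the guess for $j_t$, and then resets to $q_0$ all guesses outside $\cK_i(t)$. If the reset changes the guess for $c$, we say that $c$ suffers an \emph{$i$-loss} and that $t$ is \emph{$i$-critical}. In that case $c\in\cK_i^+(t)$. The loss is \emph{serious} if $c$ is in fact active at time $t$.

Let $\cC_i(t)$ consist of the last $m_i$ $i$-critical times up to and including $t$, or of all of them if there are fewer. Set $\cK_0(t)=\emptyset$, $\cT_0(t)=\{t\}$, and
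\[
\cT_{i+1}(t)=\cT_i(t)\cup\bigcup_{\tau\in\cC_i(t)}\cT_i(\tau),
\qquad
\cK_{i+1}(t)=\bigcup_{\tau\in\cT_{i+1}(t)}\cK_i^+(\tau).
\]
Induction on $i$ shows that
\[
t\in\cT_i(t)\subseteq\cT_i(t-1)\cup\{t\},\qquad \cK_i(t)\subseteq\cK_i^+(t)\subseteq\cK_{i+1}(t).
\]
It also gives a bound $|\cK_i^+(t)|\le\kappa_i$ that depends only on $m_0,\dots,m_{i-1}$. We may therefore choose the constants recursively:
\[
\nu_0=1,\qquad m_i=\nu_i+\kappa_i+s+1,\qquad\nu_{i+1}=\kappa_{i+1}+\kappa_i(\nu_i+m_i).
\]

\emph{Fact 1. Among any $\kappa_i+s+1$ consecutive $i$-critical times, one carries a serious loss.}
Just before the first of them, at most $\kappa_i+s$ guesses are wrong, because a wrongly guessed target is a candidate or is active. A correct guess stays correct until it suffers a loss, and that loss is serious. A loss that is not serious turns a wrong guess into a correct one. So at most $\kappa_i+s$ critical times pass without a serious loss.

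\emph{Fact 2. If $c\notin\cK_{i+1}(a)$ and $c$ suffers an $(i+1)$-loss at $t>a$, then it suffers an $i$-loss in $(a,t]$.}
Both guesses for $c$ equal $q_0$ at time $a$. Suppose that there is no $i$-loss. Whenever level $i+1$ resets $c$, so does level $i$, and the reset at level $i$ changes nothing. By induction on time, the two guesses stay equal and there is no $(i+1)$-loss.

\emph{Fact 3. If $(a,t]$ contains at least $\nu_i$ $i$-critical times, then $\cT_i(t)\subseteq(a,t]$.}
This is clear for $i=0$. Suppose that $(a,t]$ contains $\nu_{i+1}$ times that are $(i+1)$-critical. Set aside the first $(i+1)$-loss of each target in $\cK_{i+1}(a)$. Fact~2, applied from time $a$ or from the target's previous $(i+1)$-loss, assigns distinct $i$-losses in $(a,t]$ to the remaining ones. At most $\kappa_i$ $i$-losses occur at one time, so $(a,t]$ contains at least $\nu_i+m_i$ $i$-critical times. For each $\tau\in\cC_i(t)\cup\{t\}$, the interval $(a,\tau]$ contains at least $\nu_i$ of them. The induction hypothesis now gives $\cT_{i+1}(t)\subseteq(a,t]$.

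\emph{Claim. If a serious $i$-loss occurs at $t$, then $i+1$ targets of $\cK_i^+(t)$ are all active at some time $\tau\in\cT_i(t)$.}
For $i=0$, take $\tau=t$ and the target $j_t$. Now let $c$ suffer a serious $(i+1)$-loss at $t$, so that $c\notin\cK_{i+1}(t)$. By Fact~2 applied from time $0$, the target $c$ has suffered an $i$-loss. Let $a\le t$ be the time of its last one. Since $c\in\cK_i^+(a)$, we have $a\notin\cC_i(t)$. Hence $(a,t]$ contains at least $m_i$ $i$-critical times.

By Fact~1, one of the last $\kappa_i+s+1$ of these times, say $t'\in\cC_i(t)$, carries a serious $i$-loss. By Fact~3, $\cT_i(t')\subseteq(a,t']$. The induction hypothesis gives a time $\tau\in\cT_i(t')\subseteq\cT_{i+1}(t)$ at which $i+1$ targets of $\cK_i^+(t')$ are active. These targets lie in $\cK_{i+1}(t)$, so none of them is $c$.

Both $\cK_i(\tau)$ and $\cK_i(t)$ are contained in $\cK_{i+1}(t)$. The level-$i$ guess for $c$ is therefore $q_0$ at both $\tau$ and $t$. As $\tau>a$, there is no $i$-loss of $c$ in between. So the word sent to $c$ in $(\tau,t]$ fixes $q_0$. Since $c$ is active at $t$, it must have been active at $\tau$. We have found $i+2$ targets of $\cK_{i+1}^+(t)$ that are active at $\tau$, which proves the claim.

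On an $s$-sparse stream there is consequently no serious $s$-loss, and all level-$s$ guesses are always correct.

It remains to arrange the levels in $s+1$ layers. The control of layer $i+1$ lists the level-$i$ guesses for the members of $\cK_i(t)$, in increasing order of target. For $i<s$, this layer also has one register for each bookmark $\tau\in\cT_{i+1}(t)$, holding the set $\cK_i^+(\tau)$. The bookmarks are laid out, with repetitions, as $m_i+1$ copies of the layout of $\cT_i$. One copy is for $t$, and the others form a queue for $\cC_i(t)$. Unused registers hold $\emptyset$, and the times themselves are not stored. The union of the registers is $\cK_{i+1}(t)$.

The event and layers $1,\dots,i$ determine $\cK_i(t-1)$, $\cK_i(t)$, and whether $t$ is $i'$-critical for each $i'<i$. Given these, the control determines its own successor and whether $t$ is $i$-critical. These $i+1$ criticality bits determine which registers receive the constant $\cK_i^+(t)$ and which copy an old register. Each token is thus a copy map with $|F|=O(1)$, $r=O(1)$ and $\log|Y|=O(\log n)$. By \eqref{eq:copy}, the total size is $O(\log n)$. The decoder reads $\cK_s$ from layer $s$ and the guesses from layer $s+1$.
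\end{proof}

\begin{proof}[Proof of the bound for the last $k$ messages]
Keep $s$ slots. Slot $i$ has a key $p_i$, a counter $g_i\in\{0,\dots,k\}$ and a window of $k$ messages. We maintain that the slots with $g_i>0$ hold the active targets, once each, and that $g_i$ further zeros would deactivate $p_i$.

On an event $(j,0)$, a slot with key $j$ and positive counter decrements its counter and shifts its window. On an event $(j,x)$ with $x\ne0$, such a slot first sets its counter to $0$. By sparsity some counter is now $0$. Let $i^*$ be the first such slot, or $s$ on invalid data. Slots $1,\dots,i^*-1$ move to positions $2,\dots,i^*$, and slot $1$ receives the key $j$, the counter $k$ and the updated window of $j$. This preserves the invariant.

Whether slot $i$ is overwritten, and by which key, depends only on the event and the keys and counters of earlier slots. The new $g_i$ depends in addition on $p_i$ and $g_i$. Let layer $1$ have the register $p_1$. For $2\le i\le s$, let layer $i$ have the control $g_{i-1}$ and the register $p_i$. Let layer $s+1$ have the control $g_s$ and the $sk$ window entries as registers. All tokens are copy maps, and \eqref{eq:copy} gives the stated size.
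\end{proof}

\subsection{Proof for Corollary 2}\label{app:tgn}
\cortgn*
\begin{proof}
Let the embedding use the last $\rho$ neighbours. Place a hard stream of Theorem~\ref{thm:lower}, sent by a source $u$ at fixed timestamps, in the first batch. Append $\rho$ zero messages from $u$ to a fresh target, and fill the batch with events between two unrelated nodes. This changes the available $n$ and $B$ by constants. All messages are computed from initial memories, so those of $u$ are functions of $(t,j_t,x_t)$. Apart from the memory of $u$, everything that its embedding reads is the same for all hard streams. Its forecasts are therefore a function of the aggregator's output. The fixed suffix can be absorbed into the test in $(B_L)$, or into the right-hand word in $(B'_L)$. Both lower bounds follow.

Conversely, let the memory of $u$ list its active targets and their states, which takes $O(\log n)$ bits. Discard the messages that $u$ receives as a destination, as in \citet{tgnv2}. From $\mathbf s_u^-$ one can compute an $s$-sparse word of at most $s|Q|$ events that rebuilds this list, by sending each listed target a shortest word that leads to its state. Prepend this word virtually to the events of $u$ in the batch. In each layer, the first real token becomes the product of the virtual tokens and its own token, which is computable from the first message. Theorem~\ref{thm:upper}, with $B+s|Q|$ in place of $B$, lets the memory updater recover the new list. The embedding passes the list on, and the decoder applies $y$.
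\end{proof}

\end{document}
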